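\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\MM}{\mathfrak{M}}

\begin{document}

\title[Duality gaps]{Duality gaps in mass transportation along the Borel hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given two probability spaces and a countable ordinal $\xi$, let $\delta(\xi)$ be the supremum of the Monge-Kantorovich duality gaps of the $[0,1]$-valued costs of class $\xi$, in the Borel hierarchy built on the measurable rectangles. The function $\delta$ is known to vanish if one marginal is perfect. We find all its possible forms when perfectness is dropped: it can be any nondecreasing $[0,1]$-valued function with $\delta(0)=0$. Thus, for each $\xi\ge 1$, duality may hold for all bounded costs of class less than $\xi$ and fail completely at class $\xi$. For Borel probabilities on separable metric spaces, the answer depends on set theory. Under the continuum hypothesis, all these functions still occur. In Laver's model, the ones which occur are exactly those which are constant for $\xi\ge 1$. Hence, on separable metric spaces, it is independent of ZFC whether duality for the bounded lower semicontinuous costs implies duality, with the same marginals, for all bounded Borel costs.
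\end{abstract}

\maketitle

\section{Introduction}

Two probability spaces $(\X,\F,\mu)$ and $(\Y,\G,\nu)$ are given, and we adopt the notation of Rigo \cite{RIGO}. Thus, $\HH=\F\otimes\G$ and $\Gamma(\mu,\nu)$ is the set of {\em couplings}, i.e., of the probabilities on $\HH$ whose marginals are $\mu$ and $\nu$. The integral of $\phi$ against a measure $P$ is denoted by $P(\phi)$. The letter $L$ stands for the functions $(x,y)\mapsto f(x)+g(y)$, briefly $f+g$, where $f$ and $g$ are real-valued, measurable and integrable. The letter $M$ stands for the $\HH$-measurable costs which lie between two members of $L$. To each $c\in M$ correspond the values
\begin{gather*}
\alpha(c)=\inf_{P\in\Gamma(\mu,\nu)}P(c),\qquad\beta(c)=\sup\bigl\{\mu(f)+\nu(g):f+g\in L,\ f+g\le c\bigr\},
\\\alpha^*(c)=\sup_{P\in\Gamma(\mu,\nu)}P(c),\qquad\beta^*(c)=\inf\bigl\{\mu(f)+\nu(g):f+g\in L,\ f+g\ge c\bigr\}.
\end{gather*}
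In these symbols, a set $H\in\HH$ is identified with its indicator. We say that {\em duality holds for} $c$ if
\begin{gather}\label{dual}
\alpha(c)=\beta(c)\quad\text{and}\quad\alpha^*(c)=\beta^*(c).
\end{gather}

Kellerer \cite{KEL} proved \eqref{dual} for Radon marginals. He first treated semicontinuous costs, and then reached all the others by Choquet's capacitability theorem. Ramachandran and R\"uschendorf \cite{RR1995} showed that one perfect marginal is enough, and they asked whether even this can be dropped \cite[page 355]{RR2000}. The work closest to ours is \cite{RIGO}, where perfectness is traded for regularity of the cost. It is shown there, for instance, that $\alpha^*(H)=\beta^*(H)$ whenever $H$ is a countable union of measurable rectangles. Rigo leaves open whether $\alpha(H)=\beta(H)$ for such $H$, and he proposes to reach the whole of $\HH$ by a monotone class argument; see \cite[Theorem 4 and Lemma 6]{RIGO}.

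Both Kellerer's proof and Rigo's proposal rest on the idea that duality propagates from simple costs to complicated ones. This paper investigates whether it does. {\em For given marginals, how much of \eqref{dual} has to be checked before the rest follows?}

Let $\Sigma_1$ be the class of countable unions of measurable rectangles. Recursively, let $\Pi_\xi$ consist of the complements of the members of $\Sigma_\xi$, and let $\Sigma_\xi$ consist of the countable unions of members of $\bigcup_{1\le\eta<\xi}\Pi_\eta$. These classes increase and exhaust $\HH$ as $\xi$ runs through the countable ordinals. For $0\le\xi<\omega_1$, a cost $c$ is {\em of class} $\xi$ if $\{c>r\}$ and $\{c<r\}$ belong to $\Sigma_{\xi+1}$ for all real $r$. Every measurable cost is of some class. On separable metric spaces, continuous costs are of class 0 and semicontinuous costs are of class 1. The {\em gap function} of the two probability spaces is
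\begin{gather*}
\delta(\xi)=\sup\bigl\{\alpha(c)-\beta(c):\ 0\le c\le 1,\ c\text{ of class }\xi\bigr\},\qquad 0\le\xi<\omega_1.
\end{gather*}
It turns out that $\delta(\xi)=0$ if and only if duality holds for every $c\in M$ of class $\xi$.

Our first result (Theorem \ref{main}) is that {\em the gap functions are exactly the nondecreasing functions $\gamma:\omega_1\rightarrow[0,1]$ with $\gamma(0)=0$}. In particular, for each countable $\xi\ge 1$, there are marginals such that duality holds for every $c\in M$ of class less than $\xi$, while
\begin{gather*}
\alpha(H)=1\quad\text{and}\quad\beta(H)=0\quad\text{for some }H\in\Sigma_\xi.
\end{gather*}
The case $\xi=1$ gives a negative answer to the two questions quoted above. The general case shows that no bounded part of the hierarchy is a test for duality.

Suppose next that $\X$ and $\Y$ are separable metric spaces with their Borel $\sigma$-fields. Then the answer depends on the axioms of set theory. Under the continuum hypothesis (CH), every $\gamma$ as above is still a gap function (Theorem \ref{ch}). In Laver's model, instead, the conclusion of the capacitability theorem survives without tightness, and the gap functions are exactly those $\gamma$ which are constant for $\xi\ge 1$ (Theorems \ref{collapse} and \ref{laver}). Therefore, the statement

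\vspace{0.15cm}

\begin{itemize}
\item[(K)] For all Borel probabilities $\mu$ and $\nu$ on separable metric spaces, if $\alpha(c)=\beta(c)$ for every bounded lower semicontinuous $c$, then duality holds for every $c\in M$
\end{itemize}

\vspace{0.15cm}

\noindent can be neither proved nor refuted in ZFC, provided ZFC is consistent (Theorem \ref{indep}).

The proofs have three ingredients. First, a form of duality which is valid for all marginals reduces $\delta$ to a comparison between two $\sigma$-ideals of subsets of $\X\times\Y$. Second, one of these ideals can be prescribed with great freedom. Third, the sets outside this ideal stay outside it after iterated Laver forcing. Forcing is used in Subsection \ref{sublaver} only. Unless an extra assumption is displayed, all results are theorems of ZFC.

\section{Preliminaries}\label{prel}

A subset of $\X\times\Y$, measurable or not, is {\em marginally null} if it is contained in $(A\times\Y)\cup(\X\times B)$ for some $A\in\F$ and $B\in\G$ with $\mu(A)=\nu(B)=0$. A set $H\in\HH$ is {\em polar} if $\alpha^*(H)=0$. Both properties are stable under countable unions. Measurable marginally null sets are polar, and Arveson's problem \cite{ARV}, \cite{HS} asks for the converse.

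The Borel $\sigma$-field of a metric space $T$ is denoted by $\B(T)$, and $\Sigma^0_\xi$ and $\Pi^0_\xi$ are the usual Borel classes. We call $(\X,\F,\mu)$ {\em almost Borel} if $\X$ is a separable metric space, $\B(\X)\subset\F$, and each member of $\F$ differs from a Borel set by a $\mu$-null set. If both spaces are almost Borel, then $\Sigma^0_\xi\subset\Sigma_\xi$ and $\Pi^0_\xi\subset\Pi_\xi$ on $\X\times\Y$.

We use two known results. The first is Kellerer's theorem \cite{KEL}: duality holds for bounded Borel costs on Polish spaces. The second is \cite[Lemma 1]{RIGO}: for any marginals,
\begin{gather}\label{below}
\beta^*(H_n)\uparrow\beta^*(H)\quad\text{whenever }H_n\in\HH\text{ and }H_n\uparrow H.
\end{gather}

Three elementary remarks will be used as well. If $c\ge 0$, one may require $f,g\ge 0$ in the definition of $\beta^*(c)$, by moving a constant from one function to the other. Next, the set
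\begin{gather*}
\Theta=\bigl\{(f,g)\in L_2(\mu)\times L_2(\nu):0\le f,g\le 1\bigr\},
\end{gather*}
where functions which agree a.s.\ are identified, is convex and weakly compact. Finally, a measure $S$ on $\HH$ with marginals $S_1\le\mu$ and $S_2\le\nu$ is dominated by a coupling. If its total mass $m$ is 1, it is a coupling. Otherwise, take
\begin{gather}\label{complete}
P=S+\frac{(\mu-S_1)\times(\nu-S_2)}{1-m}.
\end{gather}

\begin{lemma}\label{null}
If $c\in M$, $f+g\in L$ and $\{c>f+g\}$ is marginally null, then $\beta^*(c)\le\mu(f)+\nu(g)$. A set $H\in\HH$ is marginally null if and only if $\beta^*(H)=0$.
\end{lemma}

\begin{proof}
Take $a+b\in L$ with $c-(f+g)\le a+b$, and null sets $A$ and $B$ witnessing that $\{c>f+g\}$ is marginally null. For each $k>0$,
\begin{gather*}
c\le f+g+(a-k)^++(b-k)^++2k\,1_A+2k\,1_B.
\end{gather*}
Letting $k\rightarrow\infty$ gives the first claim, and hence the ``only if'' part of the second. If $\beta^*(H)=0$, take $f_n,g_n\ge 0$ with $f_n+g_n\ge 1_H$ and $\mu(f_n)+\nu(g_n)<2^{-n}$. The series $\sum_nf_n$ and $\sum_ng_n$ converge a.s., and one of them diverges at each point of $H$.
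\end{proof}

The next lemma says that there is never a gap if the dual constraint is only imposed outside a polar set. This relaxation is borrowed from martingale transport \cite{BNT}. Versions in which the constraint holds almost surely for one fixed coupling, on standard spaces, are studied in \cite{BLS} and \cite{VZP}.

\begin{lemma}\label{qs}
For each $c\in M$, there is $f+g\in L$ such that $\mu(f)+\nu(g)=\alpha^*(c)$ and $\{c>f+g\}$ is polar. If $0\le c\le 1$, one can take $0\le f,g\le 1$.
\end{lemma}

\begin{proof}
It suffices to obtain $\mu(f)+\nu(g)\le\alpha^*(c)$, since polarity gives the opposite inequality.

Suppose first $0\le c\le 1$. Let $\mathcal{S}$ be the convex cone of finite measures on $\HH$ whose marginals have bounded densities with respect to $\mu$ and $\nu$. Define
\begin{gather*}
\Phi(f,g;S)=\mu(f)+\nu(g)+S(c-f-g)\quad\text{for }(f,g)\in\Theta\text{ and }S\in\mathcal{S}.
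\end{gather*}
Fix $S\in\mathcal{S}$, with marginal densities $u$ and $v$, and let $S'$ have density $1/\max\{1,u(x),v(y)\}$ with respect to $S$. The marginals of $S'$ are dominated by $\mu$ and $\nu$, and the mass of $S-S'$ is at most
\begin{gather*}
S\Bigl(1-\frac{1}{1\vee u}\Bigr)+S\Bigl(1-\frac{1}{1\vee v}\Bigr)=\mu\bigl[(u-1)^+\bigr]+\nu\bigl[(v-1)^+\bigr].
\end{gather*}
Since $S'$ is dominated by a coupling,
\begin{gather*}
\min_\Theta\Phi(\cdot\,;S)=S(c)-\mu\bigl[(u-1)^+\bigr]-\nu\bigl[(v-1)^+\bigr]\le S'(c)\le\alpha^*(c).
\end{gather*}
Now, $\Phi$ is affine in $(f,g)$ and in $S$, and it is weakly continuous in $(f,g)$. The minimax theorem \cite{FAN} yields $\min_\Theta\sup_{\mathcal{S}}\Phi=\sup_{\mathcal{S}}\min_\Theta\Phi$. Hence, some $(f,g)\in\Theta$ satisfies $\Phi(f,g;S)\le\alpha^*(c)$ for all $S\in\mathcal{S}$. Fix $[0,1]$-valued versions of $f$ and $g$. The choice $S=0$ gives $\mu(f)+\nu(g)\le\alpha^*(c)$. Given $P\in\Gamma(\mu,\nu)$, let $S$ be $k$ times the restriction of $P$ to $\{c>f+g\}$. As $k\rightarrow\infty$, one obtains $P(c>f+g)=0$.

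In general, after subtracting a member of $L$, we may assume $c\ge 0$. By the first part, there are $f_k,g_k\ge 0$ such that $\mu(f_k)+\nu(g_k)\le\alpha^*(c)$ and $f_k+g_k\ge c\wedge k$ outside a polar set. By Koml\'os' theorem \cite{KOM}, along a common subsequence, the Ces\`aro means of $(f_k)$ and $(g_k)$ converge a.s.\ to integrable functions $f$ and $g$. Then $f+g\ge c$ outside a polar set, and $\mu(f)+\nu(g)\le\alpha^*(c)$ by Fatou's lemma.
\end{proof}

\begin{lemma}\label{gap}
The gap function is nondecreasing, $\delta(0)=0$, and
\begin{gather}\label{formula}
\delta(\xi)=\sup\bigl\{\beta^*(H):H\in\Pi_\xi,\ H\text{ polar}\bigr\}\quad\text{for }1\le\xi<\omega_1.
\end{gather}
If both spaces are almost Borel, $\Pi_\xi$ can be replaced by $\Pi^0_\xi$ in \eqref{formula}. If $\delta(\xi)=0$, duality holds for every $c\in M$ of class $\xi$.
\end{lemma}

\begin{proof}
Monotonicity is obvious. Since $-c$ and $1-c$ have the same class as $c$, we can work with $\beta^*-\alpha^*$ in place of $\alpha-\beta$. Given $c\in M$ of class $\xi$, take $f$ and $g$ from Lemma \ref{qs}. The polar set
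\begin{gather*}
H_c=\{c>f+g\}=\bigcup_{r,s\in\mathbb{Q}}\{c>r+s\}\cap\bigl(\{f<r\}\times\{g<s\}\bigr)
\end{gather*}
belongs to $\Sigma_{\xi+1}$. If $\xi=0$, it is a countable union of $(\mu\times\nu)$-null rectangles. Thus it is marginally null, and $\beta^*(c)=\alpha^*(c)$ by Lemma \ref{null}.

Let $\xi\ge 1$ and let $d$ be the supremum in \eqref{formula}. Indicators of members of $\Pi_\xi$ are of class $\xi$, so that $d\le\delta(\xi)$. Since $H_c$ is an increasing union of members of $\Pi_\xi$, condition \eqref{below} gives $\beta^*(H_c)\le d$. If $0\le c\le 1$, then $c\le f+g+1_{H_c}$, and so $\beta^*(c)\le\alpha^*(c)+d$. This proves \eqref{formula}. If $d=0$, Lemma \ref{null} gives $\beta^*(c)=\alpha^*(c)$ whether or not $c$ is bounded.

Finally, suppose the spaces are almost Borel, and fix a polar $H\in\Pi_\xi$ and $\epsilon>0$. The set $H$ is built from countably many rectangles. Replacing their sides by a.s.\ equal Borel sets changes $H$ by a marginally null set, so we may assume that the sides are Borel. By Lusin's theorem, there are closed sets $F\subset\X$ and $F'\subset\Y$, of measure greater than $1-\epsilon$, in which all these sides are relatively clopen. Then $H'=H\cap(F\times F')$ is a polar member of $\Pi^0_\xi$ and $\beta^*(H)\le\beta^*(H')+2\epsilon$.
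\end{proof}

If $H$ is polar, then $\alpha(H^c)=1$ and $\beta(H^c)=1-\beta^*(H)$. Thus, on almost Borel spaces, $\delta$ does not change if the class of a cost is defined through $\Sigma^0_{\xi+1}$ in place of $\Sigma_{\xi+1}$, that is, if it is the Baire class. Moreover, on such spaces,
\begin{gather}\label{open}
\delta(1)=\sup\bigl\{\alpha(U)-\beta(U):U\subset\X\times\Y\text{ open}\bigr\}.
\end{gather}

Our examples are built in the group $\Omega=\{0,1\}^{\mathbb{N}}$, where $\mathbb{N}=\{1,2,\ldots\}$, with addition modulo 2 and Haar probability $\lambda$. Define
\begin{gather*}
C=\{z\in\Omega:z_n=0\text{ for all even }n\},\qquad\Delta=\{(x,y)\in\Omega^2:x+y\in C\},
\\Z^\times=(Z\times\Omega)\cup(\Omega\times Z)\quad\text{for }Z\subset\Omega.
\end{gather*}
Then $C$ is a $\lambda$-null closed subgroup, homeomorphic to $\Omega$, and $(\lambda\times\lambda)(\Delta)=0$. When no other marginals are specified, ``marginally null'' refers to $(\lambda,\lambda)$ for subsets of $\Omega^2$. The cardinality of the continuum is denoted by $\mathfrak{c}$.

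Let $\A$ be the set of sequences $a=(a_k)$ of clopen subsets of $\Omega$ such that $\lambda(a_k)\le 2^{-k}$. After numbering the clopen sets, $\A$ is a closed subset of $\mathbb{N}^{\mathbb{N}}$. The set $Z(a)=\limsup_ka_k$ is null, and every null set is contained in some $Z(a)$; see \cite{BJ}.

The last lemma collects two standard facts.

\begin{lemma}\label{cantor}
Let $E\subset\Omega^2$ be a Borel set.
\begin{itemize}
\item[(i)] If $E$ is not marginally null, then $P(E)>0$ for some $P\in\Gamma(\lambda,\lambda)$. Further, $E$ contains $\mathfrak{c}$ points such that any two of them, $(x,y)$ and $(x',y')$, satisfy
\begin{gather}\label{apart}
x+x'\notin C\quad\text{and}\quad y+y'\notin C.
\end{gather}
\item[(ii)] Let $m_E(z)=\lambda\{x:(x,x+z)\in E\}$. If $E\in\Sigma^0_\eta$, then $\{m_E>r\}\in\Sigma^0_\eta$ for all real $r$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The coupling $P$ exists by Lemma \ref{null} and Kellerer's theorem. Take a nonempty compact $F\subset E$ whose nonempty relatively open subsets have positive $P$-measure. Since the cosets of $C$ are $\lambda$-null, each such subset contains two points satisfying \eqref{apart}. Since $C$ is closed, it contains two nonempty relatively clopen sets such that \eqref{apart} holds whenever one point is taken from each. Iterate this splitting and pick a point along each branch.

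(ii) If $E$ is open, $m_E$ is lower semicontinuous. If $\eta>1$, then $E$ is an increasing union of sets $E_n\in\Pi^0_{\eta_n}$ with $\eta_n<\eta$. The set $\{m_E>r\}$ is the union, over $n$ and the rationals $q>r$, of the complements of $\{m_{E_n^c}>1-q\}$. Thus, the claim follows by induction.
\end{proof}

\section{Gap functions without perfectness}

We begin with arbitrary probability spaces, and then turn to Borel probabilities on separable metric spaces.

\subsection{The abstract case}

\begin{theorem}\label{main}
A function $\gamma:\omega_1\rightarrow[0,1]$ is the gap function of some pair of probability spaces if and only if it is nondecreasing and $\gamma(0)=0$. In that case, the spaces can be taken almost Borel and such that, for each $1\le\xi<\omega_1$,
\begin{gather}\label{attain}
\alpha(H)=1\quad\text{and}\quad\beta(H)=1-\gamma(\xi)\quad\text{for some }H\in\Sigma^0_\xi.
\end{gather}
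\end{theorem}

The idea is to choose the marginally null sets first and the spaces afterwards. A family $\I$ of Borel subsets of $\Omega^2$ is an {\em admissible ideal} if it is closed under countable unions and Borel subsets, it contains the marginally null Borel sets, and its members are $(\lambda\times\lambda)$-null. When $\X,\Y\subset\Omega$, we write
\begin{gather*}
\widetilde{E}=E\cap(\X\times\Y)\quad\text{for }E\subset\Omega^2.
\end{gather*}
Two almost Borel spaces, with $\X,\Y\subset\Omega$, are said to {\em realize} $\I$ if
\begin{gather}
\mu(B\cap\X)=\nu(B\cap\Y)=\lambda(B)\quad\text{for all }B\in\B(\Omega),\label{r1}
\\\I=\bigl\{E\in\B(\Omega^2):\widetilde{E}\text{ is marginally null for }(\mu,\nu)\bigr\}.\label{r2}
\end{gather}

In that case, $\I$ determines the couplings:
\begin{gather}\label{dict}
\bigl\{E\mapsto P(\widetilde{E}):P\in\Gamma(\mu,\nu)\bigr\}=\bigl\{P_0\in\Gamma(\lambda,\lambda):P_0\text{ vanishes on }\I\bigr\}.
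\end{gather}
The inclusion $\subset$ is clear. For the other, note that each $H\in\HH$ agrees, outside a marginally null set, with $\widetilde{E}$ for some Borel $E$. (The sets with this property form a $\sigma$-field containing the rectangles). By \eqref{r2}, $E$ is unique modulo $\I$, and disjoint sets $H$ yield sets $E$ which are disjoint modulo $\I$. Hence, if $P_0$ vanishes on $\I$, the formula $P(H)=P_0(E)$ defines a probability on $\HH$. Its marginals are $\mu$ and $\nu$ by \eqref{r1}.

Under \eqref{r1}, the right side of \eqref{r2} is always an admissible ideal. The next lemma goes in the opposite direction. Part (ii), to be used in Subsection \ref{submetric}, adapts Sierpi\'nski's classical construction of an uncountable set which meets each null set countably.

\begin{lemma}\label{realize}
Let $\I$ be an admissible ideal.
\begin{itemize}
\item[(i)] If $N\setminus\Delta$ is marginally null for each $N\in\I$, then $\I$ can be realized.
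\item[(ii)] Under CH, with no further condition, $\I$ can be realized with $\F=\B(\X)$ and $\G=\B(\Y)$.
\end{itemize}
\end{lemma}

\begin{proof}
We shall find points $(x_t,y_t)\in\Omega^2$ and sets $N_t\in\I$, indexed by a set $T$, with the following properties. Here, $T(N)=\{t\in T:N\subset N_t\}$.
\begin{itemize}
\item[(a)] If $N\in\I$ and $E$ is a Borel set not in $\I$, then $(x_t,y_t)\in E$ for some $t\in T(N)$.
\item[(b)] If $N\in\I$, there is $N'\in\I$ such that $(x_s,y_t)\notin N$ for all $s,t\in T(N')$.
\end{itemize}

Suppose this has been done. Let $\X=\{x_t:t\in T\}$ and $\X_N=\{x_t:t\in T(N)\}$ for $N\in\I$. A countable intersection of sets $\X_N$ contains another such set. By (a), applied to $E=B\times\Omega$, each $\X_N$ meets every Borel set $B$ with $\lambda(B)>0$. Let $\F$ consist of those $A\subset\X$ such that
\begin{gather*}
A\cap\X_N=B\cap\X_N\quad\text{for some }N\in\I\text{ and }B\in\B(\Omega),
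\end{gather*}
and set $\mu(A)=\lambda(B)$. By the two remarks just made, $\F$ is a $\sigma$-field and $\mu$ is well defined and $\sigma$-additive. Since $\mu(\X_N)=1$, the space is almost Borel. Define $\Y$, $\Y_N$, $\G$ and $\nu$ in the same way from the points $y_t$. Then \eqref{r1} holds.

If $E\in\I$, property (b) shows that $\widetilde{E}$ misses some $\X_{N'}\times\Y_{N'}$, so that $\widetilde{E}$ is marginally null for $(\mu,\nu)$. Conversely, let $E$ be Borel with $\widetilde{E}$ marginally null for $(\mu,\nu)$. Then $E\cap(\X_N\times\Y_N)\subset Z^\times$ for some $N\in\I$ and some $\lambda$-null Borel set $Z$. By (a), $E\setminus Z^\times\in\I$, and so $E\in\I$. This proves \eqref{r2}. It remains to choose the points.

In case (i), let $T=\mathfrak{c}$ and let $(N_t,E_t)$, $t<\mathfrak{c}$, list all the pairs $(N,E)$ considered in (a). The set $E_t\setminus N_t$ is not marginally null. Choose recursively $(x_t,y_t)\in E_t\setminus N_t$ such that
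\begin{gather*}
(x_s,y_t)\notin\Delta\quad\text{and}\quad(x_t,y_s)\notin\Delta\quad\text{for all }s<t.
\end{gather*}
This is possible, for each $s$ rules out at most two of the $\mathfrak{c}$ points given by Lemma \ref{cantor}(i). Property (a) is clear. As to (b), take a null Borel set $Z$ with $N\subset\Delta\cup Z^\times$, let $N'=N\cup Z^\times$, and fix $s,t\in T(N')$. Neither $(x_s,y_s)$ nor $(x_t,y_t)$ belongs to $N'$. This settles the case $s=t$ and shows that $x_s,y_t\notin Z$. If $s\ne t$, then $(x_s,y_t)\notin\Delta$ as well, and so $(x_s,y_t)\notin N$.

In case (ii), let $T=\omega_1$. By CH, there is an increasing family $(N_t)\subset\I$ such that each member of $\I$ is contained in some $N_t$. Let $(E_t)$ list each Borel set not in $\I$ uncountably many times. Call $z\in\Omega$ {\em $t$-good} if both $\{y:(z,y)\in N_t\}$ and $\{x:(x,z)\in N_t\}$ are null. By Fubini's theorem, almost every $z$ is $t$-good. Choose recursively $(x_t,y_t)\in E_t\setminus N_t$ such that $x_t$ and $y_t$ are $t$-good and
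\begin{gather*}
(x_s,y_t)\notin N_s\quad\text{and}\quad(x_t,y_s)\notin N_s\quad\text{for all }s<t.
\end{gather*}
Since $t$ is countable, these requirements only remove a marginally null set from $E_t\setminus N_t$. Again (a) is clear, and (b) holds with $N'=N$ because $(x_s,y_t)\notin N_{s\wedge t}$ for all $s$ and $t$. Finally, $T\setminus T(N)$ is countable for each $N\in\I$. Hence, $\X\setminus\X_N$ and $\Y\setminus\Y_N$ are countable, so that $\F=\B(\X)$ and $\G=\B(\Y)$.
\end{proof}

We now design the ideal. For each level $\eta\ge 2$, we take a set $K_\eta\in\Pi^0_\eta$ and declare its $\Sigma^0_\eta$ subsets negligible. This prevents any coupling from charging $K_\eta$. The set $K_\eta$ itself stays large for $\beta^*$, but costs of lower class cannot detect this.

\begin{lemma}\label{design}
Let $\gamma:\omega_1\rightarrow[0,1]$ be nondecreasing with $\gamma(0)=0$. There is an admissible ideal $\I$, satisfying the condition of Lemma \ref{realize}(i), such that any pair of spaces realizing $\I$ has gap function $\gamma$ and satisfies \eqref{attain}.
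\end{lemma}

\begin{proof}
Being monotone on $\omega_1$, the function $\gamma$ is constant from some countable ordinal $\theta\ge 1$ on. For $1\le\eta\le\theta$, take pairwise disjoint, nonempty, relatively clopen sets $C_\eta\subset C$. Let $B_1=C_1$. For $2\le\eta\le\theta$, take $B_\eta\subset C_\eta$ in $\Pi^0_\eta\setminus\Sigma^0_\eta$; see \cite[Theorem 22.4]{KEC}. Define
\begin{gather*}
A_\xi=\Bigl\{x\in\Omega:\sum_n2^{-n}x_n\le\gamma(\xi)\Bigr\}\quad\text{for }\xi<\omega_1,
\\K_\eta=\bigl\{(x,y):x\in A_\eta,\ x+y\in B_\eta\bigr\},\qquad K=\bigcup_{1\le\eta\le\theta}K_\eta.
\end{gather*}
The sets $A_\xi$ are closed and increasing, with $\lambda(A_\xi)=\gamma(\xi)$. The sets $K_\eta$ are disjoint subsets of $\Delta$, and $K_\eta\in\Pi^0_\eta$.

For $\eta\ge 2$, call a subset of $K_\eta$ {\em small} if it belongs to $\Sigma^0_\eta$. The small subsets of $K_1$ are those of the form $\{(x,y)\in K_1:x+y\in B\}$, where $B$ is Borel and meager in $C_1$. For each $\eta$, a countable union of small subsets of $K_\eta$ is small. Let $\I$ consist of the Borel subsets of the sets
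\begin{gather*}
Z^\times\cup\bigcup_{1\le\eta\le\theta}J_\eta,\qquad\text{with }\lambda(Z)=0\text{ and }J_\eta\text{ a small subset of }K_\eta.
\end{gather*}
Since $K\subset\Delta$, this is an admissible ideal satisfying the condition of Lemma \ref{realize}(i). Fix any pair of spaces realizing it.

\vspace{0.15cm}

{\em Step 1: $\widetilde{K}$ is polar.} Each Borel probability $P$ on $\Omega^2$ satisfies $P(K_\eta\setminus J)=0$ for some small $J\subset K_\eta$. For $\eta\ge 2$, take $J$ to be $\sigma$-compact. For $\eta=1$, use the fact that a finite Borel measure on $C_1$ is concentrated on a meager set. (A countable dense set containing no atom lies in a null $G_\delta$ set). Therefore, a coupling $P\in\Gamma(\lambda,\lambda)$ vanishes on $\I$ if and only if $P(K)=0$. By \eqref{dict}, $\widetilde{K}$ is polar.

\vspace{0.15cm}

{\em Step 2: $\beta^*(\widetilde{K}_\eta)\ge\gamma(\eta)$ for $1\le\eta\le\theta$.} Let $f+g\in L$, with $f,g\ge 0$ and $f+g\ge 1$ on $\widetilde{K}_\eta$. There are Borel functions $f',g'\ge 0$ on $\Omega$ whose restrictions agree a.s.\ with $f$ and $g$. By \eqref{r2}, the set $K_\eta\cap\{f'+g'<1\}$ belongs to $\I$. Hence, it is contained in $Z^\times\cup J$ for some null $Z$ and some small $J\subset K_\eta$.

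Consider the subset $\{m_J>0\}$ of $B_\eta$. If $\eta\ge 2$, it belongs to $\Sigma^0_\eta$ by Lemma \ref{cantor}(ii). If $\eta=1$, it is meager in $C_1$. In both cases, it is not the whole of $B_\eta$. Fix $z\in B_\eta$ with $m_J(z)=0$. For almost all $x\in A_\eta$, the point $(x,x+z)$ lies in $K_\eta\setminus(Z^\times\cup J)$. It follows that
\begin{gather*}
\mu(f)+\nu(g)=\int\bigl\{f'(x)+g'(x+z)\bigr\}\,\lambda(dx)\ge\lambda(A_\eta)=\gamma(\eta).
\end{gather*}

\vspace{0.15cm}

{\em Step 3: $\delta(\xi)\le\gamma(\xi)$ for $\xi\ge 1$.} By Lemma \ref{gap}, it suffices to prove $\beta^*(\widetilde{E})\le\gamma(\xi)$ whenever $E\subset\Omega^2$ is in $\Pi^0_\xi$ and $\widetilde{E}$ is polar.

We claim that $E\setminus K$ is marginally null in $\Omega^2$. If not, Lemma \ref{cantor}(i) gives a member of $\Gamma(\lambda,\lambda)$ whose restriction $S$ to $E\setminus K$ is not zero. Complete $S$ to $P\in\Gamma(\lambda,\lambda)$ as in \eqref{complete}. Since $P-S\ll\lambda\times\lambda$, one obtains $P(K)=0$ and $P(E)>0$. Thus $P$ vanishes on $\I$, and \eqref{dict} contradicts the polarity of $\widetilde{E}$.

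Given $\epsilon>0$, there is therefore a closed $F\subset\Omega$ such that $\lambda(F)>1-\epsilon$ and $E'=E\cap(F\times F)\subset K$. If $\xi<\eta\le\theta$, the set
\begin{gather*}
E'\cap K_\eta=\bigl\{(x,y)\in E':x+y\in C_\eta\bigr\}
\end{gather*}
belongs to $\Pi^0_\xi\subset\Sigma^0_\eta$, and so it is small. If $\eta\le\xi$, then $K_\eta\subset A_\xi\times\Omega$. Hence, up to a member of $\I$, the set $E$ is contained in $(A_\xi\times\Omega)\cup(F^c)^\times$. By \eqref{r2} and Lemma \ref{null}, $\beta^*(\widetilde{E})\le\gamma(\xi)+2\epsilon$.

\vspace{0.15cm}

To conclude, fix $\xi\ge 1$ and let $\eta=\xi\wedge\theta$. The three steps and Lemma \ref{gap} give
\begin{gather*}
\gamma(\xi)=\gamma(\eta)\le\beta^*(\widetilde{K}_\eta)\le\delta(\xi)\le\gamma(\xi).
\end{gather*}
Thus $\delta=\gamma$, and \eqref{attain} holds with $H$ the complement of $\widetilde{K}_\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
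The conditions on $\gamma$ are necessary by Lemma \ref{gap}. The rest follows from Lemmas \ref{design} and \ref{realize}(i).
\end{proof}

\subsection{The metric case}\label{submetric}

By a {\em metric pair} we mean two probability spaces such that $\X$ and $\Y$ are separable metric spaces, $\F=\B(\X)$ and $\G=\B(\Y)$. The spaces in Theorem \ref{main} differ from a metric pair only in that their $\sigma$-fields may have been enlarged by null sets. Under CH, no enlargement is needed.

\begin{theorem}\label{ch}
Assume CH. Each nondecreasing $\gamma:\omega_1\rightarrow[0,1]$ with $\gamma(0)=0$ is the gap function of a metric pair satisfying \eqref{attain}.
\end{theorem}

\begin{proof}
Apply Lemmas \ref{design} and \ref{realize}(ii).
\end{proof}

Some of these gap functions can be obtained without CH. The next example uses an argument which goes back to Sierpi\'nski and was employed by Rec{\l}aw \cite{REC}: a set which is well ordered by a measurable relation is negligible, because of Fubini's theorem.

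\begin{example}\label{zfc}
{\em For each $r\in[0,1]$, there is a metric pair such that $\delta(\xi)=r$ for all $\xi\ge 1$.}

We first treat $r=1$. Take a Borel surjection $\tau:C\rightarrow\A$ and let $W_u=Z(\tau(u))$. Each null set lies in some $W_u$, and the relation $x\in W_u$ is Borel in $(x,u)$. Let $Q_n$ be the subgroup of those $q\in\Omega$ which vanish after the $n$-th coordinate, and let $Q=\bigcup_nQ_n$. List the null Borel sets as $Z_t$, $t<\mathfrak{c}$.

We choose points $(x_t,y_t)\in\Delta$ recursively. At stage $t<\mathfrak{c}$, we stop if the points already chosen form a set which is not marginally null. Otherwise, they all lie in $W_u^\times$ for some $u\in C$, and we take
\begin{gather*}
x_t\notin Z_t\cup(Z_t+u)\cup\bigcup_{s<t}(x_s+Q+C),\qquad y_t=x_t+u.
\end{gather*}
This is possible, since a set of measure 1 meets $\mathfrak{c}$ cosets of $C$. Let $\Lambda$ be the set of all the chosen points. It is not marginally null: either we stopped for this reason, or $\Lambda$ has a point outside each $Z_t^\times$.

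On the other hand, for each $P\in\Gamma(\lambda,\lambda)$, the set $\Lambda$ lies in a $P$-null Borel set. To see this, let $R$ consist of the pairs of points $w=(x,y)$ and $w'=(x',y')$ of $\Delta$ such that
\begin{gather*}
w=w'\quad\text{or}\quad w\in W_{x'+y'}^\times\quad\text{or}\quad w'\in W_{x+y}^\times.
\end{gather*}
Then $R$ is Borel, $\Lambda\times\Lambda\subset R$, and $(P\times P)(R)=0$ by Fubini's theorem. Write $R_w$ for the section of $R$ at $w$. Either $\Lambda$ lies in the $P$-null set $\{w:P(R_w)>0\}$, or $\Lambda\subset R_w$ for some $w$ with $P(R_w)=0$.

Let $\X=\bigcup_t(x_t+Q)$ and $\Y=\bigcup_t(y_t+Q)$. These sets are $Q$-invariant and not null. By the zero-one law they have outer measure 1, so that \eqref{r1} defines a metric pair. If $(x_s+q,y_t+q')\in\Delta$ with $q,q'\in Q$, then $x_s+x_t\in Q+C$, and so $s=t$. Thus, the closed set $\widetilde{\Delta}$ is covered by countably many translates of $\Lambda$. Each member of $\Gamma(\mu,\nu)$ induces a member of $\Gamma(\lambda,\lambda)$, and $\Gamma(\lambda,\lambda)$ is invariant under translations. Hence, $\widetilde{\Delta}$ is polar.

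Next, suppose $f+g\in L$, with $f,g\ge 0$ and $f+g\ge 1$ on $\widetilde{\Delta}$. Extend $f$ and $g$ to Borel functions on $\Omega$. For each $(x,y)\in\Lambda$,
\begin{gather*}
2^{-n}\sum_{q\in Q_n}f(x+q)+2^{-n}\sum_{q\in Q_n}g(y+q)\ge 1.
\end{gather*}
By backward martingale convergence, the two averages tend to $\lambda(f)$ and $\lambda(g)$ for $(x,y)$ outside a marginally null set. Since $\Lambda$ is not contained in that set, $\mu(f)+\nu(g)\ge 1$. Thus $\beta^*(\widetilde{\Delta})=1$, and $\delta(\xi)=1$ for all $\xi\ge 1$.

If $r<1$, multiply $\mu$ and $\nu$ by $r$, and add to each space an isolated point of mass $1-r$. The restriction to $\X\times\Y$ of a new coupling is dominated by an old coupling, because of \eqref{complete}. So $\widetilde{\Delta}$ is still polar, and now $\beta^*(\widetilde{\Delta})=r$. Any polar set $H$ is null for the product measure. Hence, it is contained in $\X\times\Y$ up to a marginally null set, and $\beta^*(H)\le r$. By Lemma \ref{gap}, $\delta(\xi)=r$ for all $\xi\ge 1$.
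\end{example}

We shall see that no other gap function of a metric pair can be produced in ZFC. Recall that $\mathfrak{b}$ is the least cardinality of a subset of $\mathbb{N}^{\mathbb{N}}$ which is not contained in a $\sigma$-compact set. Consider the condition

\vspace{0.15cm}

\begin{itemize}
\item[(*)] Every subset of $\Omega^2$ which is not marginally null has a subset, of cardinality less than $\mathfrak{b}$, which is not marginally null.
\end{itemize}

\begin{theorem}\label{collapse}
Assume {\rm (*)}. For every metric pair,
\begin{gather}\label{capac}
\beta^*(H)=\sup\bigl\{\beta^*(F):F\subset H,\ F\text{ closed in }\X\times\Y\bigr\}\quad\text{for all }H\in\HH.
\end{gather}
Moreover, $\gamma:\omega_1\rightarrow[0,1]$ is the gap function of a metric pair if and only if $\gamma(0)=0$ and $\gamma(\xi)=\gamma(1)$ for all $\xi\ge 1$.
\end{theorem}

\begin{proof}
We first show that, if $H\in\HH$ is not marginally null, then it has a closed subset which is not marginally null.

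Let $\widehat{\X}$ and $\widehat{\Y}$ be the completions of $\X$ and $\Y$, with the induced Borel probabilities $\widehat{\mu}$ and $\widehat{\nu}$. For subsets of $\X\times\Y$, being marginally null has the same meaning for $(\mu,\nu)$ and for $(\widehat{\mu},\widehat{\nu})$. Take Borel maps $\phi:\Omega\rightarrow\widehat{\X}$ and $\psi:\Omega\rightarrow\widehat{\Y}$ which carry $\lambda$ to $\widehat{\mu}$ and $\widehat{\nu}$, and let $\Psi=\phi\times\psi$. The set $\Psi^{-1}(H)$ is not marginally null. Otherwise, $H$ would miss $\phi(Z^c)\times\psi(Z^c)$ for some null Borel set $Z$, and these two factors are analytic sets of measure 1. By (*), $\Psi^{-1}(H)$ has a subset $\Lambda$, of cardinality less than $\mathfrak{b}$, which is not marginally null. Then $\Psi(\Lambda)$ is a subset of $H$ and is not marginally null either.

Write $H=E\cap(\X\times\Y)$, with $E$ Borel in $\widehat{\X}\times\widehat{\Y}$. Since $E$ is a continuous image of $\mathbb{N}^{\mathbb{N}}$, and $\Psi(\Lambda)$ has fewer than $\mathfrak{b}$ points, $\Psi(\Lambda)$ is covered by countably many compact subsets of $E$. Their traces on $\X\times\Y$ are closed subsets of $H$, and they cannot all be marginally null.

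Now fix any $H\in\HH$ and a number $r$ greater than the supremum in \eqref{capac}. For each closed $F\subset H$, define
\begin{gather*}
\Theta_F=\bigl\{(f,g)\in\Theta:\ \mu(f)+\nu(g)\le r,\ F\cap\{f+g<1\}\text{ is marginally null}\bigr\}.
\end{gather*}
The definition does not depend on the versions of $f$ and $g$. The set $\Theta_F$ is nonempty and convex. It is norm closed, as one sees by passing to a.s.\ convergent subsequences, and hence it is weakly compact. Since $\Theta_F\cap\Theta_{F'}=\Theta_{F\cup F'}$, some $(f,g)$ belongs to every $\Theta_F$. All closed subsets of $H\cap\{f+g<1\}$ are then marginally null. By the first part, so is $H\cap\{f+g<1\}$, and Lemma \ref{null} yields $\beta^*(H)\le r$. This proves \eqref{capac}.

Closed subsets of a polar set are polar. Hence, \eqref{capac} and Lemma \ref{gap} give $\delta(\xi)=\delta(1)$ for all $\xi\ge 1$. The converse is Example \ref{zfc}.
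\end{proof}

\subsection{The metric case in Laver's model}\label{sublaver}

Laver forcing $\mathbb{L}$ consists of certain trees $p$ of finite sequences of integers. Such a tree has a node, the {\em stem}, which is comparable with all the other nodes, and each node extending the stem has infinitely many immediate successors in $p$. Let $p^+$ be the set of nodes of $p$ which extend the stem, the stem included. The {\em height} of $s\in p^+$ is its length minus the length of the stem. We write $q\le p$ if $q\subset p$, and $q\le_0p$ if in addition the stems agree. For $s\in p$, the condition $p[s]$ consists of the nodes of $p$ comparable with $s$.

{\em Laver's model} is the extension of a model $V$ of ZFC+CH by the countable support iteration $(\mathbb{P}_\eta:\eta\le\omega_2)$ of $\mathbb{L}$.

\begin{theorem}\label{laver}
Condition {\rm (*)} holds in Laver's model.
\end{theorem}

The analogue of (*) for null subsets of $\Omega$ is known. It rests on the fact that Laver forcing and its iterations preserve outer measure, which is due to Woodin and to Judah and Shelah; see \cite{JS}, \cite{PAW}, \cite{BJ}. Weiss used Laver's model to obtain an Egorov theorem for nonmeasurable functions (see \cite{PIN}), and this suggested the use of $\mathfrak{b}$ above. The one-dimensional result does not apply directly here, because a marginally null set may have two projections of outer measure 1. Two random points have to be kept random at once, with no information on their joint behaviour. We follow the scheme of the one-dimensional proofs, and we control both points by a single linear inequality.

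For $a\in\A$ and $w=(x,y)\in\Omega^2$, write
\begin{gather*}
a\sqsubset_jw\quad\text{if}\quad x\notin a_k\text{ and }y\notin a_k\text{ for all }k\ge j.
\end{gather*}
Write $a\sqsubset w$ if this holds for some $j$, that is, if $w\notin Z(a)^\times$. Below, $\MM$ is a countable elementary submodel of $H(\chi)$, for a large regular $\chi$, which contains the forcing under consideration. We say that $w$ {\em covers} $\MM$ if $a\sqsubset w$ for all $a\in\A\cap\MM$. Equivalently, $x$ and $y$ avoid every null set belonging to $\MM$.

A forcing is {\em preserving} if the following is true. Suppose that $w$ covers $\MM$, and that $\MM$ contains a condition $p$, names $\dot{a}^1,\ldots,\dot{a}^m$ for members of $\A$, sequences $a^1,\ldots,a^m\in\A$, and a chain $p\ge p^1\ge p^2\ge\cdots$ such that
\begin{gather}\label{interp}
p^n\Vdash\dot{a}^i_k=a^i_k\quad\text{for all }i\le m\text{ and }k<n.
\end{gather}
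Then, some $\MM$-generic condition $r\le p$ forces that $w$ covers $\MM[G]$, where $G$ is the generic filter, and that
\begin{gather}\label{keep}
a^i\sqsubset_jw\quad\Longrightarrow\quad\dot{a}^i\sqsubset_jw\qquad\text{for all }i\le m\text{ and all }j.
\end{gather}

The relations $\sqsubset_j$ are arithmetical and increasing, their union has the closed domain $\A$, the sets $\{a:a\sqsubset_jw\}$ are closed, and every $\MM$ is covered by some $w$. Under these conditions, Shelah's preservation theorem, in the form proved by Goldstern and Kellner \cite[Theorem 2.4]{GK}, states that {\em a countable support iteration of proper preserving forcings has a dense subforcing which is preserving}. Thus, the main task is to prove that $\mathbb{L}$ is preserving.

Say that $p\in\mathbb{L}$ {\em secures} a dense open set $D\subset\mathbb{L}$ if each $r\le p$ has a node $t\in r^+$ such that $p[t]\in D$. This property passes to stronger conditions. The first lemma is standard.

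\begin{lemma}\label{secure}
Given $p\in\mathbb{L}$ and dense open sets $D_0,D_1,\ldots$, some $q\le_0p$ secures all of them.
\end{lemma}

\begin{proof}
Consider first a single $D$. Call $s\in p^+$ good if some $q\le_0p[s]$ secures $D$. A node with infinitely many good immediate successors is good, as one sees by taking the union of the corresponding conditions. Hence, if the stem were not good, there would be $r\le_0p$ with no good node in $r^+$. But $r$ has an extension in $D$, and the stem of that extension is good. So the stem of $p$ is good.

For the general case, let $q_0=p$. To get $q_{j+1}$, replace $q_j[s]$, for each node $s$ of height $j$, by a $\le_0$-extension which secures $D_j$. Then $q_{j+1}$ secures $D_j$ and agrees with $q_j$ up to height $j$. Take $q=\bigcap_jq_j$.
\end{proof}

A {\em weight} on $p$ is a family $h=(h_s:s\in p^+)$ of bounded nonnegative Borel functions on $\Omega$ such that, for each $s\in p^+$,
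\begin{gather*}
h_t\rightarrow h_s\quad\text{weakly in }L_2(\lambda)
\end{gather*}
as $t$ runs through the immediate successors of $s$ in $p$. Weights can be added, and they can be restricted to stronger conditions.

\begin{lemma}\label{weight}
Suppose $p$ forces that $\dot{U}\subset\Omega$ is open and $\lambda(\dot{U})\le\epsilon$. There are $q\le_0p$ and a weight $h$ on $q$, with $\lambda(h_s)\le\epsilon$ for all $s\in q^+$, such that for all $r\le q$ and $z\in\Omega$
\begin{gather}\label{avoid}
h_s(z)<1\text{ for every }s\in r^+\quad\Longrightarrow\quad r\Vdash z\notin\dot{U}.
\end{gather}
\end{lemma}

\begin{proof}
By Lemma \ref{secure}, we may assume that, for each clopen $O\subset\Omega$, the condition $p$ secures the set of conditions deciding whether $O\subset\dot{U}$. For $s\in p^+$, let $U_s$ be the union of the clopen sets $O$ such that $p[s]\Vdash O\subset\dot{U}$. Then $\lambda(U_s)\le\epsilon$, and $U_s\subset U_t$ if $t$ extends $s$.

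For each $s\in p^+$, fix a free ultrafilter on the set of its immediate successors. If $h=(h_s:s\in p^+)$ is a family of $[0,1]$-valued elements of $L_2(\lambda)$, let $h^\sharp_s$ be the weak limit of $h_t$ along this ultrafilter. The map $h\mapsto h^\sharp$ is monotone, and it preserves the property that all integrals are at most $\epsilon$.

Start from $h^0_s=1_{U_s}$, which satisfies $h^0\le(h^0)^\sharp$. Define $h^{\eta+1}=(h^\eta)^\sharp$, and take suprema at countable limit ordinals. By induction, $h^\eta$ increases with $\eta$ and $\lambda(h^\eta_s)\le\epsilon$. Each of the countably many monotone functions $\eta\mapsto\lambda(h^\eta_s)$ is eventually constant on $\omega_1$. Hence, the process reaches a family $h$ with $h^\sharp=h$. Choose Borel versions such that $1_{U_s}\le h_s\le 1$ everywhere.

The weak topology is metrizable on bounded subsets of $L_2(\lambda)$. So each $s\in p^+$ has an infinite set of immediate successors along which $h_t\rightarrow h_s$ weakly. Keeping only those successors, one obtains $q\le_0p$ on which $h$ is a weight.

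Finally, suppose $r\le q$ does not force $z\notin\dot{U}$. Some $r'\le r$ forces $O\subset\dot{U}$ for a clopen set $O$ containing $z$. There is $s\in(r')^+\subset r^+$ such that $p[s]$ decides this inclusion. Since $p[s]$ is compatible with $r'$, it forces the inclusion. Thus, $z\in U_s$ and $h_s(z)=1$.
\end{proof}

\begin{lemma}\label{preserving}
Laver forcing is preserving.
\end{lemma}

\begin{proof}
Let $w=(x,y)$ cover $\MM$. For a weight $h$, write $h_s(w)=h_s(x)+h_s(y)$. Call a pair $(p,h)\in\MM$ {\em safe} if $h$ is a weight on $p$ and $h_s(w)<1$, where $s$ is the stem of $p$. We make two claims about a safe pair $(p,h)$ with stem $s$.

\vspace{0.15cm}

{\em Claim 1: $(p[t],h)$ is safe for infinitely many immediate successors $t$ of $s$.}

In $\MM$, list these successors as $t_1,t_2,\ldots$ By Mazur's theorem, there are convex combinations $\phi_n$ of $\{h_{t_j}:j\ge n\}$ such that $\phi_n\rightarrow h_s$ a.s. The sequence $(\phi_n)$ can be taken in $\MM$. The exceptional null set then belongs to $\MM$, so that
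\begin{gather*}
\phi_n(x)+\phi_n(y)\rightarrow h_s(w)<1.
\end{gather*}
This would be impossible if $h_{t_j}(w)\ge 1$ for all large $j$.

\vspace{0.15cm}

{\em Claim 2: Let $D\in\MM$ be dense open and let $\dot{b}\in\MM$ be a name for a member of $\A$. There is a safe pair $(p',h')$ such that $p'\le_0p$, $p'$ secures $D$, $h'\ge h$ on $(p')^+$, and each $r\le p'$ with $h'_t(w)<1$ for all $t\in r^+$ forces $\dot{b}\sqsubset w$.}

Work in $\MM$. By Lemma \ref{secure}, we may assume that $p$ secures $D$. Apply Lemma \ref{weight} to $p$ and to each of the names $\bigcup_{k\ge n}\dot{b}_k$. This gives a sequence of pairs $(q_n,g^n)$, belonging to $\MM$, with $\lambda(g^n_s)\le 2^{1-n}$. Since $\sum_ng^n_s<\infty$ outside a null set belonging to $\MM$, one obtains $g^n_s(w)\rightarrow 0$. Hence, $(p',h')=(q_n,h+g^n)$ is safe for large $n$. If $r$ is as in the claim, then $g^n_t(x)<1$ and $g^n_t(y)<1$ for all $t\in r^+$. By \eqref{avoid}, $r$ forces $\dot{b}\sqsubset_nw$.

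\vspace{0.15cm}

Now let $p^n$, $\dot{a}^i$ and $a^i$ be as in \eqref{interp}. In $\MM$, apply Lemma \ref{weight} to $p^n$ and to $\bigcup_{i\le m}\bigcup_{k\ge n}\dot{a}^i_k$, with $\epsilon=m\,2^{1-n}$, for each $n$. The functions attached to the stems have summable integrals. As in Claim 2, the resulting pair is safe for large $n$. Fix such an $n$ and call the pair $(q,g)$.

List the dense open sets in $\MM$ as $D_0,D_1,\ldots$, and the names in $\MM$ for members of $\A$ as $\dot{b}^0,\dot{b}^1,\ldots$ We build a tree $r$, with the same stem as $q$, by recursion on the height. Each node $s\in r^+$ receives a safe pair with stem $s$, and the stem receives $(q,g)$. If $s$ has height $j$, apply Claim 2, with $D_j$ and $\dot{b}^j$, to the pair received by $s$. Call the result $(p_s,h^s)$. The immediate successors of $s$ in $r$ are its immediate successors $t$ in $p_s$ such that $(p_s[t],h^s)$ is safe, and each such $t$ receives this pair. By Claim 1, $r$ is a condition.

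If $s,t\in r^+$ and $t$ extends $s$, then $p_t\le p_s\le q$ and
\begin{gather}\label{chain}
g_t(w)\le h^s_t(w)\le h^t_t(w)<1.
\end{gather}
In particular, $r\le q$ and $r[s]\le p_s$. Let $s$ have height $j$. By \eqref{chain} and Claim 2, $r[s]$ forces $\dot{b}^j\sqsubset w$. Further, since $p_s$ belongs to $\MM$ and secures $D_j$, each extension of $r[s]$ is compatible with some $p_s[t]\in D_j\cap\MM$. The conditions $r[s]$, with $s$ of height $j$, form a maximal antichain below $r$. Therefore, $r$ is $\MM$-generic and forces that $w$ covers $\MM[G]$.

Lastly, by \eqref{chain} and \eqref{avoid}, $r$ forces $x,y\notin\dot{a}^i_k$ for $k\ge n$. Since $r\le p^n$, it also forces $\dot{a}^i_k=a^i_k$ for $k<n$. These two facts give \eqref{keep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{laver}]
We first show that a set $\Lambda\subset\Omega^2$ which is not marginally null keeps this property after any countable support iteration of $\mathbb{L}$. Since $\mathbb{L}$ is proper, Lemma \ref{preserving} and the preservation theorem allow us to pass to a dense subforcing which is preserving. Suppose that $p$ forces $\Lambda\subset Z(\dot{a})^\times$, and take $\MM$ containing $p$ and $\dot{a}$. Since $\MM$ is countable, some $w\in\Lambda$ covers $\MM$. A chain as in \eqref{interp} can be found in $\MM$ by deciding the terms of $\dot{a}$ one at a time. Hence, some $r\le p$ forces $\dot{a}\sqsubset w$, which is a contradiction.

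We now use the following standard properties of the iteration; see \cite{LAV}, \cite{BJ}. The forcing $\mathbb{P}_{\omega_2}$ is proper, has the $\aleph_2$-chain condition, and forces $\mathfrak{b}=\aleph_2$. For $\eta<\omega_2$, the intermediate model $V[G_\eta]$ satisfies CH, and the final model is an extension of it by a countable support iteration of $\mathbb{L}$. If $\eta$ has cofinality $\omega_1$, each real of $V[G_\eta]$ appears at an earlier stage.

Let $\dot{\Lambda}$ be a name for a subset of $\Omega^2$ which is not marginally null. For $\eta<\omega_2$, fix $\mathbb{P}_\eta$-names $\dot{a}^{\eta,i}$, $i<\omega_1$, which are forced to list $\A\cap V[G_\eta]$. Fix also names $\dot{w}^{\eta,i}$ for points of $\dot{\Lambda}$ such that $\dot{a}^{\eta,i}\sqsubset\dot{w}^{\eta,i}$ is forced. By the chain condition, each $\dot{w}^{\eta,i}$ can be taken to be a $\mathbb{P}_\zeta$-name for some $\zeta<\omega_2$. Hence, there is $\rho<\omega_2$, of cofinality $\omega_1$, such that $\dot{w}^{\eta,i}$ is a $\mathbb{P}_\rho$-name for all $\eta<\rho$ and $i<\omega_1$.

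The values of these names form a set $\Lambda'\in V[G_\rho]$, of cardinality at most $\aleph_1$, which is contained in the value of $\dot{\Lambda}$. For each $a\in\A\cap V[G_\rho]$, there is $w\in\Lambda'$ with $a\sqsubset w$. So $\Lambda'$ is not marginally null in $V[G_\rho]$. By the first part, applied in $V[G_\rho]$, it is not marginally null in the final model. Since $\aleph_1<\mathfrak{b}$ there, condition (*) follows.
\end{proof}

\begin{theorem}\label{indep}
Statement {\rm (K)} is false under CH and true in Laver's model. Hence, if ZFC is consistent, {\rm (K)} is independent of ZFC.
\end{theorem}

\begin{proof}
Under CH, Theorem \ref{ch} gives a metric pair with $\delta(1)=0$ and $\delta(2)=1$. Since semicontinuous costs are of class 1, this pair violates (K). In Laver's model, take a metric pair satisfying the hypothesis of (K). Then $\delta(1)=0$ by \eqref{open}, and $\delta$ vanishes identically by Theorems \ref{collapse} and \ref{laver}. By Lemma \ref{gap}, duality holds for every $c\in M$.
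\end{proof}

We end with some further consequences of the above results and of their proofs.

\vspace{0.2cm}

\begin{itemize}

\item For given marginals, duality holds for all $c\in M$ if and only if Arveson's problem has a positive answer. By Lemmas \ref{null} and \ref{gap}, this is even true level by level: for $\xi\ge 1$, duality for the costs of class $\xi$ is equivalent to a positive answer for the sets in $\Pi_\xi$. By Theorem \ref{main}, the first negative answer can occur at any countable level $\xi\ge 1$.

\vspace{0.2cm}

\item The question left open in \cite{RIGO}, whether $\alpha(H)=\beta(H)$ for all countable unions $H$ of measurable rectangles, amounts to $\delta(1)=0$. By Example \ref{zfc}, the answer can be negative for a metric pair. When it is positive, duality follows for all $c\in M$ of class 1, but in general not for those of class 2. For metric pairs in Laver's model, duality follows for all $c\in M$.

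\vspace{0.2cm}

\item Condition (*) is not needed for \eqref{capac} if $\X$ and $\Y$ have cardinality less than $\mathfrak{b}$, since $H$ can then play the role of $\Psi(\Lambda)$. For such metric pairs, the implication in (K) is a theorem of ZFC.

\vspace{0.2cm}

\item Suppose $\X$ is a separable metric space, $\F=\B(\X)$, and $(\Y,\G,\nu)$ is arbitrary. Then $\alpha^*(c)=\beta^*(c)$ for each $c\in M$ which is lower semicontinuous in $x$ alone. In \cite[Theorem 7(i)]{RIGO}, $c$ is required to be continuous in $x$ and bounded below. For the proof, let $H=\{c>f+g\}$ be the polar set of Lemma \ref{qs}. Each section $\{x:(x,y)\in H\}$ is a union of sets $U\cap\{f<r\}$, with $U$ in a countable base and $r$ rational. Almost all sections are null, and so they lie in the union of the null members of this countable family. Thus $H$ is marginally null, and Lemma \ref{null} applies.

\end{itemize}

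\end{document}
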